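\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{assu}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\REG}{\boldsymbol{REG}_T}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\epsilon}

\title{Online Distributed Optimization with Heavy-Tailed Gradients:\\ Minimax High Probability Regret Beyond Path Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies online distributed optimization of smooth convex costs over time-varying digraphs, when the gradient noise has only a finite moment of order $p\in(1,2]$. Yang, Lu and Wang bounded the dynamic regret, with probability $1-\delta$, by $\mathcal O(T^{\frac{p+1}{2p}}(1+C_T+\log\frac1\delta))$, where $C_T$ is the path length of the minimizers. We describe the minimizers by a finer quantity, their profile, which counts their moves at each spatial scale. For every profile and every fixed confidence level, we determine the dimension-free minimax regret up to a constant factor. One clipped algorithm attains it without knowing the profile, the horizon, the smoothness constant or the noise parameters. The scales contribute to the noise term through an $\ell_1$ sum when $p=2$, but through an $\ell_{p/(p-1)}$ sum when $p<2$. In terms of path length, with $N$ independent agents and relay time $\tau$, the bound is $\mathcal O(\tau M+T^{1/p}(M/N)^{1-1/p})$ with $M=1+C_T+\log\frac1\delta$. Moreover, minimizers of bounded $r$-variation with $r<p/(p-1)$ are tracked at the static rate $T^{1/p}$, although their path length may grow polynomially.
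\end{abstract}

\section{Introduction}

Distributed optimization asks a network of agents to minimize a sum of functions, each of which is known to one agent only \cite{NO}. In applications such as target tracking, the functions change while the algorithm runs. Performance is then measured by the dynamic regret, which compares the decisions with the moving minimizer \cite{Zin,SJ}.

The gradients available in such problems are noisy, and the noise may have infinite variance \cite{SSG}. For a fixed objective, distributed methods under heavy-tailed noise are developed in \cite{Gor,WLL,ACS}. For a single online learner with a fixed comparator, high probability bounds are obtained in \cite{ZC}, and the optimal expected regret in \cite{Liu}. The online distributed problem is treated by Yang, Lu and Wang \cite{YLW}. Assuming that the iterates and the local gradients stay bounded, they give the high probability bound
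\begin{equation}\label{old}
\mathcal O\big(T^{\frac{p+1}{2p}}(1+C_T+\log\tfrac1\delta)\big).
\end{equation}

The closest later work is by Aggarwal \cite{Agg}. For one learner, $G$-Lipschitz losses and a domain of diameter $D$, the minimax expected dynamic regret is shown there to be of order
\begin{equation}\label{agg}
\min\big\{GDT,\ GD\sqrt{T\Gamma}+\sigma DT^{1/p}\Gamma^{1-1/p}\big\},\qquad \Gamma=1+C_T/D,
\end{equation}
where $\sigma$ is the noise level. That model allows nonsmooth losses and arbitrary comparators. It bounds only unconditional moments, so its confidence bound necessarily carries a factor $\delta^{-1/p}$. An interval version is given in \cite{Agg2}. For smooth costs with exact gradients that vanish at the minimizers, regret $\mathcal O(1+C_T)$ is achieved in \cite{YZJY}.

These bounds describe the environment by its path length, which charges many small moves as much as one large move. In \cite{ZCP,JO}, Haar wavelets are used to obtain finer bounds, up to logarithmic factors, for one learner with bounded gradients. It has remained unclear how heavy-tailed noise and network delay interact with motion at different scales.

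In this paper, we answer this question for the convex problem of \cite{YLW}. Our contributions are the following.

1. We prove a high probability regret bound in terms of the profile of the minimizers (Theorem \ref{upper}). No bound on the local gradients is needed. The assumption of bounded iterates is replaced by a known bound on the minimizers.

2. We prove a matching lower bound for every profile (Theorem \ref{lower}). No logarithmic factor in $T$ or $N$ separates the two bounds. The only unmatched term is additive, is bounded independently of $T$, and is absorbed at any fixed confidence level.

3. For path length, our bound lowers the exponents of $T$, $C_T$ and $\log\frac1\delta$ in (\ref{old}) to their optimal values. Compared with (\ref{agg}) on this problem, it has no $\sqrt{T\Gamma}$ term, gains a factor $N^{1-1/p}$ and is logarithmic in $1/\delta$ (Corollary \ref{path}). For rough paths it improves on (\ref{agg}) by a power of $T$, even when $N=1$ (Corollary \ref{rough} and Section \ref{example}).

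\textbf{Notations}: We write $[n]=\{1,\dots,n\}$ and $q=p/(p-1)\ge2$. The Euclidean norm is $\|\cdot\|$, and $e_1,e_2,\dots$ is the standard basis. For a finite sequence of numbers or vectors, $|a|_r=(\sum_k\|a_k\|^r)^{1/r}$. The operator $\clip_\lambda$ is the projection onto the centered ball of radius $\lambda\ge0$. A sequence \emph{has at most $m$ pieces} if it changes value at most $m-1$ times. The letter $c$ denotes a positive absolute constant and $c_p$ a constant depending only on $p$. Both may change from line to line.

Section \ref{prelim} gives the model and the algorithm. Section \ref{main} states the results, Section \ref{example} evaluates them on a tracking problem, and Section \ref{concl} concludes. The proofs are in the Appendix.

\section{Preliminaries and Problem Formulation}\label{prelim}

\subsection{Online Distributed Optimization with Heavy-Tailed Gradients}

Agent $i\in[N]$ has differentiable costs $f_{i,1},\dots,f_{i,T}:\R^d\to\R$, fixed in advance and unknown to it. In round $t$ it chooses $x_{i,t}\in\R^d$, observes one stochastic gradient $\widehat\nabla f_{i,t}(x_{i,t})$, and then sends messages along the edges of a digraph $\mathcal G_t$. Let $F_t=\frac1N\sum_if_{i,t}$ and let $x_t^*$ be a minimizer of $F_t$. If there are several, any fixed selection may be used. The dynamic regret is
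\[
\REG=\frac1N\sum_{i=1}^N\sum_{t=1}^T\big(F_t(x_{i,t})-F_t(x_t^*)\big).
\]
The regret in \cite{YLW}, with the benchmark counted once for each agent, is $N^2\REG$.

\begin{assu}\label{a1}
There are $L,D>0$ such that each $F_t$ is convex, $\nabla F_t$ is $L$-Lipschitz, and $\|x_t^*\|\le D$.
\end{assu}

\begin{assu}\label{a2}
Let $\mathcal F_t$ be the history just before the observations of round $t$, and let $\xi_{i,t}=\widehat\nabla f_{i,t}(x_{i,t})-\nabla f_{i,t}(x_{i,t})$. For some $\sigma\ge0$ and $p\in(1,2]$,
\[
\E[\xi_{i,t}\mid\mathcal F_t]=0,\qquad \E[\|\xi_{i,t}\|^p\mid\mathcal F_t]\le\sigma^p,
\]
and $\xi_{1,t},\dots,\xi_{N,t}$ are independent given $\mathcal F_t$.
\end{assu}

Independence across agents is used only for the gain in $N$. Theorem \ref{upper} also covers the case without it.

The network enters through two integers. We call $\tau\ge1$ a \emph{relay time} if, whenever each agent holds one vector, all agents can learn all $N$ vectors within the next $\tau$ rounds. We say that the network \emph{has delay} $\tau$ if there are sets of agents $\mathcal V_{\rm in}\ne\emptyset$ and $\mathcal V_{\rm out}$, with $|\mathcal V_{\rm out}|\ge N/4$, such that for every $t$ an observation made in $\mathcal V_{\rm in}$ in round $t$ cannot affect a decision in $\mathcal V_{\rm out}$ before round $t+\tau$. For $N=1$ both hold with $\tau=1$. As in \cite{YLW}, $\{\mathcal G_t\}$ is \emph{$B$-strongly connected} if the union of any $B$ consecutive graphs is strongly connected.

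We now describe the motion of the minimizers. Put $\ep_j=2^{-j}D$ for $j\ge0$. A \emph{profile} is a nondecreasing sequence $\mathbf m=(m_j)_{j\ge1}$ of positive integers. The minimizers \emph{have profile $\mathbf m$} if for every $j\ge1$ there is a sequence $u^j$ with at most $m_j$ pieces such that
\begin{equation}\label{profile}
\|x_t^*-u_t^j\|\le\ep_j\qquad\text{for all }t\in[T].
\end{equation}
Every path has a smallest profile. For $r\ge1$, the $r$-variation is
\[
V_r=\max_{t_1<t_2<\cdots}\Big(\sum_k\|x^*_{t_{k+1}}-x^*_{t_k}\|^r\Big)^{1/r},
\]
so $V_1=C_T$. Start a new piece whenever the path is farther than $\ep_j$ from the first point of the current piece. This shows that one can take
\begin{equation}\label{greedy}
m_j=\max\{1,\lceil(V_r/\ep_j)^r\rceil\}.
\end{equation}

For $J\ge0$ define
\[
A_J=\sum_{j=1}^J\ep_j\sqrt{m_j},\qquad
Q_J=\begin{cases}\big(\sum_{j=1}^J\ep_j^qm_j\big)^{1/q},&1<p<2,\\ A_J,&p=2.\end{cases}
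\]
With $S=\sigma T^{1/p}N^{-1/q}$ and $\ell=\lceil\ln(2/\delta)\rceil$, our bounds are expressed by
\begin{equation}\label{Phi}
\Phi=\inf_{J\ge0}\big\{LT\ep_J^2+L\tau A_J^2+SQ_J\big\},\qquad
\Psi=\min\{LTD^2,\ SD\ell^{1/q}\}.
\end{equation}
The three terms in $\Phi$ are the costs of ignoring motion below scale $\ep_J$, of the delay, and of the noise.

\subsection{Online Distributed Multiscale Clipped Gradient Descent}

Let $\phi(a,\lambda)=\min\{a,a^2/\lambda\}$ for $a\ge0$ and $\lambda>0$, and let $\phi(a,0)=a$. The algorithm has three parts.

\emph{The routine $\mathrm{GD}(m)$} starts from $z_1=0$ and $\lambda_0=0$. A zero input leaves its state unchanged. On input $g_k\neq0$ it sets
\begin{equation}\label{gd}
\lambda_k=\lambda_{k-1}+\frac{\phi(\|g_k\|,\lambda_{k-1})}{m},\qquad z_{k+1}=\clip_1\Big(z_k-\frac{g_k}{\lambda_k}\Big).
\end{equation}

\emph{The routine $\mathrm{MIX}$} receives $g_1,g_2,\dots\in\R^d$. For $s=0,1,\dots$, let $z_k^s$ be the iterates of $\mathrm{GD}(2^s)$ with inputs $g_k\mathbf 1\{k\ge2^s\}$. Put $y_k^s=0$ if $2^s\ge k$, and
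\begin{equation}\label{mix}
y_k^s=\frac{1+\alpha_k^s}2z_k^s+\frac{1-\alpha_k^s}2y_k^{s+1}
\end{equation}
otherwise. Here $\alpha_k^s\in[-1,1]$ are the iterates of a scalar $\mathrm{GD}(1)$ with inputs $\frac12\langle g_k,z_k^s-y_k^{s+1}\rangle$. Since $z_k^s=0$ for $k\le2^s$, (\ref{mix}) holds for all $s$ and $k$. The output is $y_k=y_k^0$. It lies in the unit ball, depends only on $g_1,\dots,g_{k-1}$, and takes $\mathcal O(d\log(2k))$ operations per step.

\emph{The distributed algorithm} takes $D$, $\delta$ and a relay time $\tau$ as inputs. Time is divided into blocks $I_k=\{(k-1)\tau+1,\dots,k\tau\}$. Each agent runs one copy of $\mathrm{MIX}$ for the odd blocks and one for the even blocks. With $y_k$ the current output of the copy responsible for block $k$,
\begin{equation}\label{alg}
\begin{cases}
x_{i,t}=\bar x_k:=3Dy_k,\quad t\in I_k,\\[2pt]
g_k=\frac1N\sum_{i=1}^N\sum_{t\in I_k}\widehat\nabla f_{i,t}(\bar x_k),\\[2pt]
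\hat g_k=\clip_{\theta_k}(g_k).
\end{cases}
\end{equation}
The threshold $\theta_k$ is the $\ell$-th largest of $\|g_{k-2}\|,\|g_{k-4}\|,\dots$, and is $0$ if there are fewer than $\ell$ of these. The local sums in $g_k$ are relayed during block $k+1$. Then $\hat g_k$ is fed to the copy that produced $y_k$, which returns $y_{k+2}$. All agents therefore hold the same state.

\begin{rem}
The components come from earlier work. The step rule (\ref{gd}) adapts the idea of AdaHedge \cite{dR}. Combining learners on a shared linear loss is due to \cite{ZLZ}, with adaptive versions in \cite{GK,Agg}. Blocking is used in \cite{Wan}, and interleaved copies in \cite{WO}. For $\ell=1$ the threshold is the running maximum used in \cite{Cut}, and quantile thresholds are studied in \cite{MG}. Our contribution is the analysis across scales and the matching lower bound.
\end{rem}

\section{Main Results}\label{main}

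We begin with the network. The first lemma shows that relay time and delay agree within a factor $4$ on every fixed connected undirected graph, and on the worst $B$-strongly connected sequences.

\begin{lemma}\label{net}
Let $N\ge2$.

(a) Every $B$-strongly connected sequence has relay time $(N-1)B$. If each message may contain only one vector of $\R^d$, it has relay time $N(N-1)B$.

(b) A fixed connected undirected graph of diameter $\Delta$ has relay time $\Delta$ and delay $\lceil\Delta/2\rceil$.

(c) For $N\ge3$, some $B$-strongly connected sequence has delay $\lceil(N-1)B/4\rceil$, with $|\mathcal V_{\rm in}|\ge N/4$.
\end{lemma}

\textit{Proof:} See Appendix \ref{pnet}.

The mixing factor $(1-\beta)^{-1}$ in the bounds of \cite{YLW} is at least $N^2B$. Thus even the one-vector relay time is smaller than that factor.

\subsection{Upper Bound}

The next two lemmas hold for arbitrary inputs $g_1,\dots,g_K$ of $\mathrm{MIX}$. The first treats a single scale.

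\begin{lemma}\label{one}
Let $v$ be a sequence in the unit ball with at most $m$ pieces. For every $\lambda>0$,
\[
\sum_{k=1}^K\langle g_k,y_k-v_k\rangle\le18m\lambda+4\sum_{k=1}^K\phi(\|g_k\|,\lambda)+12(2+\log_2m)|g|_2 .
\]
\end{lemma}

\textit{Proof:} See Appendix \ref{pone}.

We split a comparator into scales, as in chaining \cite{Dud,GG}. Optimizing $\lambda$ separately at each scale would lead to $\sum_j\ep_jm_j^{1/q}$, which is too large when $p<2$. The point of the next lemma is that an outlier of a given size is costly at only a few scales. The summation that expresses this is the one in the proof of the Marcinkiewicz interpolation theorem.

\begin{lemma}\label{many}
Let $J\ge1$ and $w_k=3\sum_{j=1}^J\ep_jv_k^j$, where $v^j$ lies in the unit ball and has at most $2m_j$ pieces. If $\|g_k\|\le a_k+b_k$ with $a_k,b_k\ge0$, then
\[
\sum_{k=1}^K\langle g_k,3Dy_k-w_k\rangle\le c_p\big(A_J|a|_2+Q_J|b|_p\big).
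\]
\end{lemma}

\textit{Proof:} See Appendix \ref{pmany}.

We return to algorithm (\ref{alg}). Let $K=\lceil T/\tau\rceil$. In the analysis we truncate $I_K$ at $T$ and define $g_k,\hat g_k$ by (\ref{alg}) for all $k\le K$. This changes no decision up to round $T$. Put
\[
h_k=\sum_{t\in I_k}\nabla F_t(\bar x_k),\qquad \Lambda=8L\tau D+28S\ell^{-1/p}.
\]

\begin{lemma}\label{prob}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $w_1,\dots,w_K$ be deterministic with $\|w_k\|\le3D$. With probability at least $1-\delta$, there are $b_k\ge0$ such that $\|\hat g_k\|\le\|h_k\|+b_k$ for all $k$, and
\[
|b|_p\le\tfrac32\Lambda\ell^{1/p},\qquad\sum_{k=1}^K\langle h_k-\hat g_k,\bar x_k-w_k\rangle\le30D\Lambda\ell .
\]
\end{lemma}

\textit{Proof:} See Appendix \ref{pprob}.

These lemmas give our first main result.

\begin{thm}\label{upper}
Let Assumptions \ref{a1} and \ref{a2} hold, let $\tau$ be a relay time and let $\delta\in(0,1)$. For every $T$ and every profile $\mathbf m$ of the minimizers, algorithm (\ref{alg}) satisfies, with probability at least $1-\delta$,
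\[
\REG\le c_p\big(\Phi+\Psi+LD^2\min\{T,\tau\ell\}\big).
\]
Without independence across agents, the same bound holds with $S=\sigma T^{1/p}$.
\end{thm}

\textit{Proof:} See Appendix \ref{pupper}.

\subsection{Lower Bound}

In this subsection an algorithm may be randomized and may send messages of any size. It may know $T$, the graphs, the profile and all constants. It learns about the costs only through the stochastic gradients.

For $a>0$ let $H_a$ be the Huber function, equal to $Ly^2/2$ for $|y|\le a/L$ and to $a|y|-a^2/(2L)$ otherwise. For an integer $n\ge1$ let $\kappa_n(t)=\lceil tn/T\rceil\in[n]$. The level sets of $\kappa_n$, called \emph{cells}, are intervals of at most $\lceil T/n\rceil$ rounds. A \emph{layer of type $(n,\rho)$} consists of coordinates $\iota_1,\dots,\iota_n$, not necessarily distinct, signs $\chi_1,\dots,\chi_n\in\{\pm1\}$, and a slope $a\in(0,L\rho]$. Its cost in round $t$ is
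\begin{equation}\label{layer}
H_a\big(\langle e_{\iota_k},x\rangle-\chi_k\rho\big),\qquad k=\kappa_n(t).
\end{equation}

The next lemma is a layered form of the rare-signal argument of \cite{NY}, which is applied block by block in \cite{Agg}.

\begin{lemma}\label{hard}
Fix an algorithm.

(a) Let $\sigma>0$. Fix finitely many layer types $(n_j,\rho_j)$, using disjoint sets of coordinates, and weights $\omega_j>0$ with sum $1$. Give every agent the sum of the layer costs. There are signs, slopes and an oracle satisfying Assumption \ref{a2} such that, with probability at least $1/7$,
\[
\REG\ge c\sum_j\min\big\{LT\rho_j^2,\ \omega_j^{1/p}S\rho_jn_j^{1/q}\big\}.
\]

(b) Let the network have delay $\tau$. Fix one layer type $(n,\rho)$ with $n\ge T/\tau$, and its coordinates. There are signs and local costs, with $F_t$ equal to one quarter of (\ref{layer}) for $a=L\rho$, such that under exact gradients $\REG\ge cLT\rho^2$ with probability at least $1/7$.
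\end{lemma}

\textit{Proof:} See Appendix \ref{phard}.

To match $A_J$, we construct a path whose components at all scales add up in the coordinate that is currently being tested. The construction is in the spirit of Menshov's example for orthogonal series. To match $Q_J$ for $p<2$, we place the scales in orthogonal coordinates and divide the noise among them.

\begin{thm}\label{lower}
Let the network have delay $\tau$ and let $0<\delta\le1/8$. Fix any $T,L,D,\sigma,p$ and any profile $\mathbf m$, and let $d$ be sufficiently large. For every algorithm there is an instance satisfying Assumptions \ref{a1} and \ref{a2}, with minimizers of profile $\mathbf m$, such that
\[
\mathbb P\big(\REG\ge c(\Phi+\Psi)\big)>\delta .
\]
\end{thm}

\textit{Proof:} See Appendix \ref{plower}.

\begin{rem}
On the networks of Lemma \ref{net}(b) and (c), the two theorems differ only by constants and the term $LD^2\min\{T,\tau\ell\}$. Since $\Phi\ge LD^2\min\{T,\tau/4\}$, this term is at most $4\ell\Phi$, so it is absorbed for fixed $\delta$. It is at most $\Psi$, for every $\delta$, once $T\ge\ell N^{p-1}(L\tau D/\sigma)^p$. We do not claim that it is necessary in the remaining range. Our constant $c_p$ diverges as $p\downarrow1$ and as $p\uparrow2$, and is finite at $p=2$. The instances in Theorem \ref{lower} may have non-unique minimizers. On the network of Lemma \ref{net}(c), their local costs are convex and $L$-smooth with bounded gradients, as in \cite{YLW}.
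\end{rem}

The first consequence contains the setting of \cite{YLW} as the case $r=1$, $V=C_T$.

\begin{corollary}\label{path}
Let $1\le r<2$, $V\geq0$ and $\Gamma=1+(V/D)^r$. Under the conditions of Theorem \ref{upper}, if $V_r\le V$, then with probability at least $1-\delta$,
\[
\REG\le c_{p,r}\Big[L\tau D^2(\Gamma+\ell)+\sigma DT^{1/p}\Big(\frac{\Gamma+\ell}N\Big)^{1-1/p}\Big].
\]
Conversely, let the network have delay $\tau$ and let $\delta\le1/8$. In every dimension $d\ge1$, every algorithm has an instance with $V_r\le V$ on which, with probability greater than $\delta$,
\[
\REG\ge c\min\Big\{LTD^2,\ L\tau D^2\Gamma+\sigma DT^{1/p}\Big(\frac{\Gamma+\ell}N\Big)^{1-1/p}\Big\}.
\]
\end{corollary}

\textit{Proof:} By (\ref{greedy}), $m_j\le\Gamma2^{jr}$. Summing geometric series gives $A_J\le c_rD\sqrt\Gamma$ and $Q_J\le\sum_j\ep_jm_j^{1/q}\le c_rD\Gamma^{1/q}$. Let $J\to\infty$ in (\ref{Phi}) to obtain the upper bound.

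For the converse take $n=1+\lfloor(V/2D)^r\rfloor\ge\Gamma/5$ and one layer of type $(n,D)$ in the first coordinate. The minimizers $\chi_{\kappa_n(t)}De_1$ have $V_r\le V$. Lemma \ref{hard}(a) gives $c\min\{LTD^2,SDn^{1/q}\}$. Lemma \ref{hard}(b), applied on the horizon $\min\{T,n\tau\}$ with the costs frozen afterwards, gives $cLD^2\min\{T,n\tau\}$. Step 5 of Appendix \ref{plower} gives $c\Psi$ with a constant minimizer. Take the largest of the three. \hfill$\square$

\begin{rem}
The regret is therefore sublinear whenever $C_T=o(T)$, whereas (\ref{old}) requires $C_T=o(T^{\frac{p-1}{2p}})$. The relay time multiplies no power of $T$ other than through $\Gamma$. The inputs of the two algorithms differ. The one in \cite{YLW} uses $p$ and a gradient bound, while ours uses $D$, $\delta$, $\tau$ and labelled agents.
\end{rem}

The second consequence locates the roughness at which motion starts to matter. By (\ref{greedy}), the profile below covers all paths with $V_r\le D$.

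\begin{corollary}\label{rough}
Let $m_j=\lceil2^{jr}\rceil$ with $r\ge1$. Fix $L,D,\sigma>0$, $p$, $\delta\le1/8$ and a $B$-strongly connected network. As $T\to\infty$, the best bound on $\REG$ that can be guaranteed with probability $1-\delta$, for all dimensions and all instances of profile $\mathbf m$, is of exact order
\[
\begin{cases}
T^{1/p},&r<q,\\
T^{1/p}(\log T)^{1/q},&r=q>2,\\
T^{1/2}\log T,&r=q=2,\\
T^{1-2/(q+r)},&r>q.
\end{cases}
\]
\end{corollary}

\textit{Proof:} The network has a finite relay time and has delay $1$. Also $\Psi=\mathcal O(T^{1/p})$. So by Theorems \ref{upper} and \ref{lower} it suffices to compute the order of $\Phi$. For $J\ge1$, the order of $Q_J$ in the four cases is $1$, $J^{1/q}$, $J$ and $2^{J(r/q-1)}$. Minimizing $T4^{-J}+T^{1/p}Q_J$ gives the stated orders, attained at $2^J\asymp T^{1/(q+\max\{q,r\})}$. At this $J$, the remaining term $A_J^2=\mathcal O(J^2+2^{J(r-2)})$ is of lower order. \hfill$\square$

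\section{A Tracking Example}\label{example}

We evaluate the bounds analytically on a sensor problem like the one simulated in \cite{YLW}. Sensor $i$ measures coordinate $k_i$ of a planar target, so $f_{i,t}(x)=\frac12\langle e_{k_i},x-x_t^*\rangle^2$. The noise has a bounded moment of order $p=3/2$, so $q=3$. The target stays in the unit disc and moves at diffusive speed:
\[
\|x_t^*-x_s^*\|\le\sqrt{|t-s|/T}.
\]
Then $V_2\le1$, while $C_T$ can be of order $\sqrt T$. For fixed $\delta$ and a fixed network, the guarantees over this class are as follows.

\begin{center}
\begin{tabular}{ll}
\hline
Bound & Order in $T$\\
\hline
(\ref{old}) & $T^{4/3}$ (vacuous)\\
(\ref{agg}), one agent, applied to the minimizers & $T^{5/6}$\\
(\ref{agg}), one agent, applied to a coarsened path & $T^{5/7}$\\
Theorem \ref{upper} & $T^{2/3}$\\
\hline
\end{tabular}
\end{center}

The third row uses an $\ep$-approximation of path length $\mathcal O(1/\ep)$, pays $T\ep^2$ for the error, and takes the best value $\ep=T^{-1/7}$. The last row cannot be improved even for a target at rest, by Corollary \ref{path} with $V=0$.

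\section{Conclusion}\label{concl}

We have characterized the high probability dynamic regret of smooth convex distributed optimization under heavy-tailed noise for every profile of the minimizers. One algorithm attains all these rates, and the optimal path length bound is a special case.

Three questions remain: the exact dependence on $\delta$ over short horizons, the rates for general profiles in a fixed dimension, and the non-convex problem of \cite{YLW}, which is not treated here.

\section{Appendix}

\subsection{Proof of Lemma \ref{net}}\label{pnet}

(a) Let every agent that knows a given vector forward it in each round. Until all agents know it, every window of $B$ rounds contains an edge leaving the informed set. So $(N-1)B$ rounds suffice. The $N$ vectors can be forwarded simultaneously, or one after another in the order of the labels.

(b) Forwarding takes $\Delta$ rounds. Fix two agents at distance $\Delta$. Every agent is at distance at least $\lceil\Delta/2\rceil$ from one of them. Hence one of the two is that far from at least $N/2$ agents. Let it form $\mathcal V_{\rm in}$ and let these agents form $\mathcal V_{\rm out}$.

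(c) Take an undirected path whose edges are present only in rounds divisible by $B$. Let $\mathcal V_{\rm in}$ and $\mathcal V_{\rm out}$ be its first and last $\lceil N/4\rceil$ agents. A message between them makes at least $N-2\lceil N/4\rceil+1$ hops, and consecutive hops are at least $B$ rounds apart. Finally, $N-2\lceil N/4\rceil\ge(N-1)/4$ for $N\ge3$. \hfill$\square$

\subsection{Proof of Lemma \ref{one}}\label{pone}

We first show that, for $v$ in the unit ball with at most $m$ pieces and any $\lambda>0$, $\mathrm{GD}(m)$ satisfies
\begin{equation}\label{base}
\sum_{k=1}^K\langle g_k,z_k-v_k\rangle\le4m\lambda_K\le8m\lambda+4\sum_{k=1}^K\phi(\|g_k\|,\lambda).
\end{equation}
The optimality condition of the projection gives
\[
\langle g_k,z_{k+1}-v_k\rangle\le\frac{\lambda_k}2\big(\|z_k-v_k\|^2-\|z_{k+1}-v_k\|^2\big).
\]
The $\lambda_k$ are nondecreasing and the squared distances are at most $4$. Summation by parts bounds the sum of the right side over one piece by $2\lambda_K$. Next, for $g_k\ne0$ we have $\|z_k-z_{k+1}\|\le\min\{2,\|g_k\|/\lambda_k\}$, and so
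\[
\langle g_k,z_k-z_{k+1}\rangle\le2\phi(\|g_k\|,\lambda_{k-1})=2m(\lambda_k-\lambda_{k-1}).
\]
Adding the two estimates proves the first inequality in (\ref{base}).

For the second, let $k_0$ be the largest $k\in[K]$ with $\lambda_{k-1}\le\lambda$. Since $a\le\lambda+\phi(a,\lambda)$ for all $a\ge0$,
\[
m\lambda_{k_0}\le m\lambda+\|g_{k_0}\|\le2m\lambda+\phi(\|g_{k_0}\|,\lambda).
\]
For $k>k_0$ we have $m(\lambda_k-\lambda_{k-1})\le\phi(\|g_k\|,\lambda)$. This proves (\ref{base}).

Now consider $\mathrm{MIX}$. We may assume $|g|_2>0$. The scalar inputs $\gamma_k^s=\frac12\langle g_k,z_k^s-y_k^{s+1}\rangle$ satisfy $|\gamma_k^s|\le\|g_k\|$. By (\ref{mix}),
\[
\langle g_k,y_k^s-z_k^s\rangle=\gamma_k^s(\alpha_k^s-1),\qquad\langle g_k,y_k^s-y_k^{s+1}\rangle=\gamma_k^s(\alpha_k^s+1).
\]
Apply (\ref{base}) with $m=1$, the comparators $\pm1$ and $\lambda=|g|_2$. Each of the two expressions then sums over $k$ to at most $12|g|_2$. Telescoping over the levels gives
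\[
\sum_k\langle g_k,y_k-z_k^s\rangle\le12(s+1)|g|_2.
\]
Take $s=\lceil\log_2m\rceil$, so that $m\le2^s\le2m$. For $k<2^s$ we have $z^s_k=0$ and $\langle g_k,z_k^s-v_k\rangle\le\lambda+\phi(\|g_k\|,\lambda)$. For the remaining steps we apply (\ref{base}) to $\mathrm{GD}(2^s)$. Together,
\[
\sum_k\langle g_k,z_k^s-v_k\rangle\le9\cdot2^s\lambda+4\sum_k\phi(\|g_k\|,\lambda).
\]
Adding the last two displays proves the lemma. \hfill$\square$

\subsection{Proof of Lemma \ref{many}}\label{pmany}

By enlarging $a,b$ slightly and passing to the limit, we may assume $|a|_2,|b|_p>0$. We use the facts
\[
D/2\le Q_J\le A_J,\qquad\ep_j^qm_j\le Q_J^q\quad(j\le J),\qquad|g|_2\le|a|_2+|b|_p.
\]

\emph{Step 1.} We find $\mu_1,\dots,\mu_J>0$ such that
\begin{equation}\label{marc}
\sum_{j=1}^J\ep_j\Big(m_j\mu_j+\sum_k\phi(b_k,\mu_j)\Big)\le c_pQ_J|b|_p.
\end{equation}
For $p=2$, take $\mu_j=|b|_2/\sqrt{m_j}$. The left side is then at most $2A_J|b|_2$.

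For $p<2$, take $\mu_j=|b|_p(\ep_j/Q_J)^{q-1}$. Then $\sum_j\ep_jm_j\mu_j=Q_J|b|_p$. Since $(p-1)(q-1)=1$, the product $\ep_j\mu_j^{1-p}=Q_J|b|_p^{1-p}$ does not depend on $j$. Thus, for $x>0$,
\[
\sum_j\ep_j\phi(x,\mu_j)=Q_J|b|_p^{1-p}x^p\sum_j\min\big\{(\mu_j/x)^{p-1},(x/\mu_j)^{2-p}\big\}.
\]
Every term of the last sum is at most $1$. The terms with $\mu_j\le x$ form a geometric sequence of ratio $1/2$. The other terms, read in decreasing order of $j$, form one of ratio $2^{-(q-1)(2-p)}=2^{2-q}<1$. The sum is therefore at most $2+(1-2^{2-q})^{-1}$. Setting $x=b_k$ and summing over $k$ proves (\ref{marc}).

\emph{Step 2.} Since $\sum_{j=1}^J\ep_j+\ep_J=D$,
\begin{equation}\label{convex}
3Dy_k-w_k=3\sum_{j=1}^J\ep_j(y_k-v_k^j)+3\ep_Jy_k .
\end{equation}
Lemma \ref{one} with $v=0$, $m=1$ and $\lambda=|g|_2$ gives $\sum_k\langle g_k,y_k\rangle\le46|g|_2$, which is also true if $g=0$. So the last term of (\ref{convex}) contributes at most $cQ_J|g|_2$.

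For the $j$-th term use Lemma \ref{one} with $m=2m_j$ and $\lambda=\eta_j+\mu_j$, where $\eta_j=|a|_2/\sqrt{m_j}$. The function $\phi$ is nondecreasing in its first argument and nonincreasing in its second, and $\phi(2x,\lambda)\le4\phi(x,\lambda)$. Hence
\[
\phi(\|g_k\|,\eta_j+\mu_j)\le4a_k^2/\eta_j+4\phi(b_k,\mu_j).
\]
By (\ref{marc}), these $J$ terms contribute at most
\[
cA_J|a|_2+c_pQ_J|b|_p+c|g|_2\sum_{j=1}^J\ep_j(3+\log_2m_j).
\]
Finally, $\log_2m_j\le q(j+\log_2(Q_J/D))\le q(j+Q_J/D)$. The last sum is therefore at most $3D+q(2D+Q_J)\le(6+5q)Q_J$. Since $Q_J|g|_2\le A_J|a|_2+Q_J|b|_p$, the lemma follows. \hfill$\square$

\subsection{Proof of Lemma \ref{prob}}\label{pprob}

\emph{Step 1: moments.} Let $\Xi_k=g_k-h_k$, and let $\E_k$ denote expectation given the history at the start of block $k$. The parallelogram law and concavity give
\[
\|x+y\|^p+\|x-y\|^p\le2(\|x\|^2+\|y\|^2)^{p/2}\le2\|x\|^p+2\|y\|^p .
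\]
If $\E\xi=0$, then $\E\|x-\xi\|^p\ge\|x\|^p$ by Jensen's inequality. So $\E\|x+\xi\|^p\le\|x\|^p+2\E\|\xi\|^p$, which is the inequality of von Bahr and Esseen \cite{vBE}. Adding the $\xi_{i,t}$ one at a time, ordered by $t$ and then by $i$, we obtain
\begin{equation}\label{mom}
\E_k\Xi_k=0,\qquad\E_k\|\Xi_k\|^p\le2|I_k|N^{1-p}\sigma^p=2|I_k|S^p/T .
\end{equation}
Without independence across agents, add the averages $\frac1N\sum_i\xi_{i,t}$ instead. Their conditional $p$-th moments are at most $\sigma^p$, so $\E_k\|\Xi_k\|^p\le2|I_k|S^p/T$ holds with $S=\sigma T^{1/p}$. Independence is used nowhere else.

Put $\pi_k=2(2S/\Lambda)^p|I_k|/T$. Then $\E_k(2\|\Xi_k\|/\Lambda)^p\le\pi_k$ and $\sum_k\pi_k\le2\ell/14^p\le\ell/7$.

\emph{Step 2: clipping at $\Lambda$.} Since $\|\bar x_k-x_t^*\|\le4D$ and $\nabla F_t(x_t^*)=0$, we have $\|h_k\|\le4L\tau D\le\Lambda/2$. Define
\[
\tilde g_k=\clip_\Lambda(g_k),\quad\zeta_k=\tilde g_k-h_k,\quad Y_k=\min\Big\{1,\Big(\frac{2\|\Xi_k\|}\Lambda\Big)^p\Big\},\quad Z_k=\frac{\langle\zeta_k,w_k-\bar x_k\rangle}{9D\Lambda}.
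\]
The projection is nonexpansive and fixes $h_k$, so
\begin{equation}\label{zeta}
\|\zeta_k\|\le\min\{\|\Xi_k\|,\tfrac32\Lambda\}\le\tfrac32\Lambda Y_k^{1/p}.
\end{equation}
Since $Y_k\in[0,1]$, we have $\E_ke^{2Y_k}\le1+(e^2-1)\pi_k\le e^{7\pi_k}$. Iterating and using Markov's inequality gives $\mathbb P(\sum_kY_k\ge\ell)\le e^{-\ell}$.

Next, $|Z_k|\le2\|\zeta_k\|/(3\Lambda)\le1$, so $\E_kZ_k^2\le\E_k|Z_k|^p\le\pi_k/3$. Moreover $\E_k\zeta_k=\E_k(\tilde g_k-g_k)$ and
\[
\|\tilde g_k-g_k\|\le(\|\Xi_k\|-\Lambda/2)_+\le\tfrac\Lambda2(2\|\Xi_k\|/\Lambda)^p.
\]
As $w_k-\bar x_k$ is known at the start of block $k$, it follows that $\E_kZ_k\le\pi_k/3$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ now gives $\E_ke^{Z_k}\le e^{\pi_k}$. Hence $\mathbb P(\sum_kZ_k\ge2\ell)\le e^{-\ell}$. With probability at least $1-2e^{-\ell}\ge1-\delta$, we therefore have
\begin{equation}\label{event}
\sum_kY_k<\ell\qquad\text{and}\qquad\sum_kZ_k<2\ell.
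\end{equation}

\emph{Step 3: the empirical threshold.} Assume (\ref{event}). If $\|g_k\|>\Lambda$, then $Y_k=1$, so this happens fewer than $\ell$ times. Thus $\theta_k\le\Lambda$ and $\hat g_k=\clip_{\theta_k}(\tilde g_k)$ for all $k$. In particular $\|\hat g_k\|\le\|h_k\|+b_k$ with $b_k=\|\zeta_k\|$, and (\ref{zeta}) gives the bound on $|b|_p$.

Fix a parity. Keep a list that starts with $\ell$ zeros and receives the numbers $\|\tilde g_k\|$ of that parity in order. Just before step $k$, its $\ell$-th largest entry is $\theta_k$. At step $k$, the sum of its $\ell$ largest entries increases by exactly
\[
(\|\tilde g_k\|-\theta_k)_+=\|\tilde g_k-\hat g_k\|.
\]
That sum never exceeds $\ell\Lambda$. Over both parities, $\sum_k\|\tilde g_k-\hat g_k\|\le2\ell\Lambda$. Consequently
\[
\sum_k\langle h_k-\hat g_k,\bar x_k-w_k\rangle\le9D\Lambda\sum_kZ_k+6D\sum_k\|\tilde g_k-\hat g_k\|\le30D\Lambda\ell.\qquad\square
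\]

\subsection{Proof of Theorem \ref{upper}}\label{pupper}

By smoothness, $\REG\le8LTD^2$ always. Fix a deterministic $J$ for which the expression in (\ref{Phi}) is at most $2\Phi$. If $J=0$, or $\Psi=LTD^2$, or $\tau\ell\ge T$, the theorem follows. Assume that none of these holds.

Take $u^j$ from (\ref{profile}), let $u^0=0$, and put $v^j=(u^j-u^{j-1})/(3\ep_j)$. Since $\ep_j+\ep_{j-1}=3\ep_j$, the sequence $v^j$ lies in the unit ball. It has at most $2m_j$ pieces. Let $t_k$ be the first round of $I_k$, and put
\[
w_k=u^J_{t_k}=3\sum_{j=1}^J\ep_jv^j_{t_k}.
\]
There are at most $2m_j\tau$ pairs $(k,t)$ with $t\in I_k$ and $v_t^j\ne v^j_{t_k}$. By Minkowski's inequality,
\[
\Big(\sum_k\sum_{t\in I_k}\|w_k-x_t^*\|^2\Big)^{1/2}\le\sqrt T\ep_J+6\sqrt{2\tau}A_J.
\]
Convexity and the bound $F_t(w)-F_t(x_t^*)\le\frac L2\|w-x_t^*\|^2$ give
\begin{equation}\label{lin}
\REG\le\sum_k\langle h_k,\bar x_k-w_k\rangle+LT\ep_J^2+72L\tau A_J^2.
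\end{equation}
As in \cite{YZJY}, we also use $\|\nabla F_t(x)\|^2\le2L(F_t(x)-F_t(x_t^*))$. With the Cauchy--Schwarz inequality, it yields $|h|_2^2\le2L\tau\REG$.

Work on the event of Lemma \ref{prob}. Apply Lemma \ref{many} to each of the two copies of $\mathrm{MIX}$, with inputs $\hat g_k$ and $a_k=\|h_k\|$. This is allowed because passing to a subsequence does not increase the number of pieces. We obtain
\begin{equation}\label{almost}
\sum_k\langle h_k,\bar x_k-w_k\rangle\le c_p\big(A_J\sqrt{L\tau\REG}+Q_J\Lambda\ell^{1/p}+D\Lambda\ell\big).
\end{equation}
By the definition of $\Lambda$,
\[
Q_J\Lambda\ell^{1/p}+D\Lambda\ell=8L\tau\big(DQ_J\ell^{1/p}+D^2\ell\big)+28\big(SQ_J+SD\ell^{1/q}\big).
\]
We have $Q_J^q\le D^{q-2}A_J^2$. This is an equality for $p=2$, and for $p<2$ it follows from $\ep_j\le D$ and $\sum_j\ep_j^2m_j\le A_J^2$. Hence
\[
DQ_J\ell^{1/p}\le(D^2\ell)^{1/p}(A_J^2)^{1/q}\le D^2\ell+A_J^2.
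\]
The first term on the right of (\ref{almost}) is at most $\frac12\REG+\frac12c_p^2L\tau A_J^2$. Substituting in (\ref{lin}) and rearranging gives
\[
\REG\le c_p\big(LT\ep_J^2+L\tau A_J^2+SQ_J+SD\ell^{1/q}+L\tau D^2\ell\big).\qquad\square
\]

\subsection{Proof of Lemma \ref{hard}}\label{phard}

The function $H_a$ is convex and $L$-smooth, with $|H_a'|\le a$. A sum of layer costs on disjoint coordinates is therefore convex and $L$-smooth, with minimum $0$. For $a\le L\rho$ and $\chi\in\{\pm1\}$,
\begin{equation}\label{hub}
H_a(y-\chi\rho)\ge\tfrac12a\rho\,\mathbf 1\{\chi y\le0\}.
\end{equation}

To \emph{erase at rate $\nu>0$} a number $\gamma$ with $|\gamma|\le a$ means to report $0$ with probability $e^{-\nu}$, and $\gamma/(1-e^{-\nu})$ otherwise. The report is unbiased, and its $p$-th central moment is
\[
|\gamma|^pe^{-\nu}\big(1+(e^\nu-1)^{1-p}\big)\le2a^p\nu^{1-p}.
\]
Here we used $e^\nu-1\ge\nu$ and $\nu^{p-1}\le e^\nu$. The moment is at most $\sigma_0^p$ if $a\le\frac12\sigma_0\nu^{1/q}$.

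(a) Put $\nu_j=n_j/(2NT)$ and $a_j=\min\{L\rho_j,\frac12\sigma\omega_j^{1/p}\nu_j^{1/q}\}$. The oracle erases the derivative of layer $j$ at rate $\nu_j$, with independent coins for all layers, agents and rounds. For $p\le2$ the Euclidean norm is at most the $\ell_p$ norm. So the noise has $p$-th moment at most $\sum_j\omega_j\sigma^p=\sigma^p$.

Draw all signs independently and uniformly. Fix a layer $j$, an agent $i$ and a round $t$, and let $k=\kappa_{n_j}(t)$. At most $NT/n_j$ reports on this layer are made in cell $k$ before round $t$. All are erased with probability at least $e^{-1/2}$, and this event depends only on the coins. On this event, flipping the sign $\chi_k$ of layer $j$ changes no observation before round $t$, and so does not change $x_{i,t}$. Therefore
\[
\mathbb P\big(\chi_k\langle e_{\iota_k},x_{i,t}\rangle\le0\big)\ge\tfrac12e^{-1/2}\ge\tfrac14.
\]
Let $W\in[0,1]$ be the average of the indicators of these events over $(j,i,t)$, with weights proportional to $a_j\rho_j$. Then $\E W\ge1/4$, so $\mathbb P(W\ge1/8)\ge1/7$. By averaging, the last inequality also holds for some fixed choice of signs. By (\ref{hub}), $\REG\ge\frac W2\sum_jTa_j\rho_j$. The claim follows because
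\[
Ta_j\rho_j=\min\big\{LT\rho_j^2,\ 2^{-1-1/q}\omega_j^{1/p}S\rho_jn_j^{1/q}\big\}.
\]

(b) Give each agent of $\mathcal V_{\rm in}$ the cost (\ref{layer}) multiplied by $N/(4|\mathcal V_{\rm in}|)$, and give the others the zero cost. Draw the signs uniformly. Cells have at most $\tau$ rounds, so for $i\in\mathcal V_{\rm out}$ the decision $x_{i,t}$ is independent of $\chi_{\kappa_n(t)}$. Define $W$ as above, averaging over $i\in\mathcal V_{\rm out}$ and $t\in[T]$. Then $\E W\ge1/2$, and (\ref{hub}) gives $\REG\ge WLT\rho^2/32$. We conclude as in (a). \hfill$\square$

\subsection{Proof of Theorem \ref{lower}}\label{plower}

Round each $m_j$ down to a power of two. This shrinks the class of instances and reduces $\Phi$ by at most a factor $2$, so we assume that all $m_j$ are powers of two. Put
\[
\Phi_1=\inf_J\{LT\ep_J^2+L\tau A_J^2\},\qquad\Phi_2=\inf_J\{LT\ep_J^2+SQ_J\}.
\]
Both $A_J$ and $Q_J$ are nondecreasing. Evaluating (\ref{Phi}) at the smaller of any two indices shows that $\Phi\le\Phi_1+\Phi_2$. It thus suffices to force regret of order $\Phi_1$, $\Phi_2$ and $\Psi$ on three separate instances. If $\sigma=0$, then $\Phi_2=\Psi=0$, so Steps 3--5 assume $\sigma>0$. Note that $1/7>\delta$, and that $\kappa_{n'}(t)=\lceil\kappa_n(t)n'/n\rceil$ whenever $n'$ divides $n$.

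\emph{Step 1: a path on which all scales add up.} Let $n\geq1$ be a power of two and $n_j=\min\{n,m_j\}$. The set
\[
G_j(t)=\{k\in[n]:\lceil kn_j/n\rceil=\kappa_{n_j}(t)\}
\]
has $n/n_j$ elements and contains $\kappa_n(t)$. For any signs $\chi_1,\dots,\chi_n$, define
\[
x_t^*=\sum_{j\ge1}\ep_j\sqrt{\frac{n_j}n}\sum_{k\in G_j(t)}\chi_ke_k,\qquad\rho(n)=\sum_{j\ge1}\ep_j\sqrt{\frac{n_j}n}.
\]
The $j$-th term of $x_t^*$ has norm $\ep_j$, so $\|x_t^*\|\le D$. The sum of the first $j$ terms depends on $t$ only through $\kappa_{n_j}(t)$, and the remainder has norm at most $\ep_j$. Hence this path has profile $\mathbf m$. For $k=\kappa_n(t)$ we have $\langle e_k,x_t^*\rangle=\chi_k\rho(n)$. So $x_t^*$ minimizes the layer of type $(n,\rho(n))$ with $\iota_k=k$.

We have $\rho(1)=D$, and $\rho(n/2)\le\sqrt2\rho(n)$ for $n\ge2$. If $J$ is the number of indices $j$ with $m_j\le n$, then
\begin{equation}\label{rho}
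\rho(n)=\ep_J+A_J/\sqrt n.
\end{equation}
When $J=\infty$, (\ref{rho}) and its uses below are read as limits.

\emph{Step 2: the delay term.} Let $n\ge1$ be the smallest power of two with $n\ge T/\tau$. Lemma \ref{hard}(b) and Step 1 force regret $cLT\rho(n)^2$. If $n=1$, then $LT\rho(n)^2=LTD^2\ge\Phi_1$. Otherwise $n<2T/\tau$, and (\ref{rho}) gives
\[
LT\rho(n)^2\ge LT\ep_J^2+\tfrac12L\tau A_J^2\ge\tfrac12\Phi_1.
\]

\emph{Step 3: the noise term for $p=2$.} Let $n\ge1$ be the smallest power of two with $S\sqrt n\ge LT\rho(n)$. It exists because $\rho(n)\le D$. Lemma \ref{hard}(a), with the single layer of Step 1, forces regret $cLT\rho(n)^2$. If $n=1$, then $LT\rho(n)^2\ge\Phi_2$. Otherwise minimality gives $S\sqrt{n/2}<LT\rho(n/2)$, and so $S\sqrt n\le2LT\rho(n)$. By (\ref{rho}),
\[
\Phi_2\le LT\ep_J^2+SA_J\le LT\rho(n)^2+S\sqrt n\rho(n)\le3LT\rho(n)^2.
\]

\emph{Step 4: the noise term for $p<2$.} Let $J\ge1$ be the smallest index with $SQ_J\ge LT\ep_J^2$. For each $j\le J$ use a layer of type $(m_j,\ep_j)$ in coordinate $j$, with signs $\chi_k^j$. The minimizers
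\[
x_t^*=\sum_{j=1}^J\ep_j\chi^j_{\kappa_{m_j}(t)}e_j
\]
have norm at most $D$ and profile $\mathbf m$, by the argument of Step 1. Choose $\omega_j=\ep_j^qm_j/Q_J^q$. Then $\omega_j^{1/p}\ep_jm_j^{1/q}=\omega_jQ_J$, and Lemma \ref{hard}(a) forces regret
\[
c\sum_{j=1}^J\min\{LT\ep_j^2,\ \omega_jSQ_J\}\ge c\sum_{j=1}^J\omega_jLT\ep_J^2=cLT\ep_J^2.
\]
By minimality of $J$ and $Q_0=0$,
\[
\Phi_2\le LT\ep_{J-1}^2+SQ_{J-1}\le2LT\ep_{J-1}^2=8LT\ep_J^2.
\]

\emph{Step 5: the confidence term.} Let $\nu=\ln(\frac1{4\delta})/(NT)$ and $a=\min\{LD,\frac12\sigma\nu^{1/q}\}$. Give every agent the constant cost $H_a(\langle e_1,x\rangle-\chi D)$, and erase its derivative at rate $\nu$ with independent coins. The constant minimizer $\chi De_1$ has every profile.

With probability $4\delta$ all $NT$ reports are erased, and then the decisions do not depend on $\chi$. For any decisions, one of the two signs satisfies $\chi\langle e_1,x_{i,t}\rangle\le0$ for at least half of the pairs $(i,t)$. So for some fixed sign, (\ref{hub}) gives $\REG\ge TaD/4$ with probability at least $2\delta$. For $\delta\le1/8$ we have $\ell\le6\ln\frac1{4\delta}$, and hence $TaD\ge c\Psi$. \hfill$\square$

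\begin{thebibliography}{99}
\small
\bibitem{NO} A. Nedi\'c and A. Ozdaglar, Distributed subgradient methods for multi-agent optimization, \emph{IEEE Trans. Automatic Control}, 2009.
\bibitem{Zin} M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, \emph{ICML}, 2003.
\bibitem{SJ} S. Shahrampour and A. Jadbabaie, Distributed online optimization in dynamic environments using mirror descent, \emph{IEEE Trans. Automatic Control}, 2018.
\bibitem{SSG} U. \c{S}im\c{s}ekli, L. Sagun and M. G\"urb\"uzbalaban, A tail-index analysis of stochastic gradient noise in deep neural networks, \emph{ICML}, 2019.
\bibitem{Gor} E. Gorbunov et al., High-probability convergence for composite and distributed stochastic minimization and variational inequalities with heavy-tailed noise, \emph{ICML}, 2024.
\bibitem{WLL} M. Wang, Z. Liu and L. Luo, Near-optimal decentralized stochastic nonconvex optimization with heavy-tailed noise, arXiv:2601.11435, 2026.
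\bibitem{ACS} A. Armacki, H. Cai and A. H. Sayed, Decentralized SGD under heavy-tailed noise: optimal convergence rates and the role of gradient clipping, arXiv:2610.10527, 2026.
\bibitem{ZC} J. Zhang and A. Cutkosky, Parameter-free regret in high probability with heavy tails, \emph{NeurIPS}, 2022.
\bibitem{Liu} Z. Liu, Online convex optimization with heavy tails: old algorithms, new regrets, and applications, arXiv:2508.07473, 2025.
\bibitem{YLW} Y. Yang, K. Lu and L. Wang, Online distributed optimization with clipped stochastic gradients: high probability bound of regrets, arXiv:2401.14776, 2024.
\bibitem{Agg} V. Aggarwal, Parameter-free dynamic regret under heavy-tailed noise, arXiv:2607.27073, 2026.
\bibitem{Agg2} V. Aggarwal, Parameter-free interval-dynamic regret under heavy-tailed noise, arXiv:2610.02258, 2026.
\bibitem{YZJY} T. Yang, L. Zhang, R. Jin and J. Yi, Tracking slowly moving clairvoyant: optimal dynamic regret of online learning with true and noisy gradient, \emph{ICML}, 2016.
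\bibitem{ZCP} Z. Zhang, A. Cutkosky and I. Ch. Paschalidis, Unconstrained dynamic regret via sparse coding, \emph{NeurIPS}, 2023.
\bibitem{JO} A. Jacobsen and F. Orabona, An equivalence between static and dynamic regret minimization, \emph{NeurIPS}, 2024.
\bibitem{dR} S. de Rooij, T. van Erven, P. Gr\"unwald and W. Koolen, Follow the leader if you can, hedge if you must, \emph{JMLR}, 2014.
\bibitem{ZLZ} L. Zhang, S. Lu and Z.-H. Zhou, Adaptive online learning in dynamic environments, \emph{NeurIPS}, 2018.
\bibitem{GK} H. Gokcesu and S. S. Kozat, Universal online convex optimization with minimax optimal second-order dynamic regret, \emph{IEEE Trans. Automatic Control}, 2024.
\bibitem{Wan} Y. Wan, T. Wei, M. Song and L. Zhang, Nearly optimal regret for decentralized online convex optimization, \emph{COLT}, 2024.
\bibitem{WO} M. Weinberger and E. Ordentlich, On delayed prediction of individual sequences, \emph{IEEE Trans. Information Theory}, 2002.
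\bibitem{Cut} A. Cutkosky, Artificial constraints and hints for unbounded online learning, \emph{COLT}, 2019.
\bibitem{MG} I. Merad and S. Ga\"iffas, Robust stochastic optimization via gradient quantile clipping, arXiv:2309.17316, 2023.
\bibitem{Dud} R. M. Dudley, The sizes of compact subsets of Hilbert space and continuity of Gaussian processes, \emph{J. Functional Analysis}, 1967.
\bibitem{GG} P. Gaillard and S. Gerchinovitz, A chaining algorithm for online nonparametric regression, \emph{COLT}, 2015.
\bibitem{NY} A. Nemirovski and D. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{vBE} B. von Bahr and C.-G. Esseen, Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$, \emph{Ann. Math. Statist.}, 1965.
\end{thebibliography}

\end{document}
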